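# NECESSARY AND SUFFICIENT CONDITIONS FOR JOINT ASYMPTOTIC NORMALITY OF $k$ SAMPLE MEANS UNDER MARTINGALE AND MIXING DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Suppose that the partial sums of $k$ random samples are, jointly, an asymptotic martingale. Then the standardized sample means are jointly asymptotically standard Normal if and only if the usual pivots for contrasts are asymptotically valid, and if and only if certain weighted Cesàro means of cross sample products tend to 0. The weights can be omitted under strong mixing at any rate. For martingale differences, no finite collection of weights is enough.

**1. Introduction and Results.** This paper determines when the means of $k\ge2$ dependent random samples behave, in the limit, as if the samples were independent. The indices $i$ and $l$ range over $\{1,\dots,k\}$. For each $i$, suppose that

$$\{X_{i,j}:j\ge1\}\text{ is iid with mean }\mu_i\text{ and variance }\sigma_i^2\in(0,\infty).\tag{1}$$

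Write $X_j=(X_{1,j},\dots,X_{k,j})$, $\xi_{i,j}=(X_{i,j}-\mu_i)/\sigma_i$ and $S_{i,n}=\sum_{j\le n}\xi_{i,j}$, and let $\bar X_{i,n}$ be the sample mean. For sample sizes $\alpha=(n_1,\dots,n_k)$, put

$$Y_\alpha=\big(S_{1,n_1}/\sqrt{n_1},\dots,S_{k,n_k}/\sqrt{n_k}\big),\tag{2}$$

and abbreviate $Y_{(n,\dots,n)}$ to $Y_n$. Limits in $\alpha$ are taken as $\min_i n_i\to\infty$, with no restriction on the ratios of the sample sizes. Let $\Phi^k$ be the standard Normal law on $\Re^k$, and let $\rightsquigarrow$ denote convergence in distribution. The property to be characterized is

$$Y_\alpha\rightsquigarrow\Phi^k.\tag{3}$$

A contrast is a nonzero $c\in\Re^k$ with $\sum_ic_i=0$. Its pivot, calibrated for independent samples, is

$$W_\alpha(c)=\sum_ic_i(\bar X_{i,n_i}-\mu_i)\Big/\Big(\sum_ic_i^2\sigma_i^2/n_i\Big)^{1/2}.\tag{4}$$

The pivots are asymptotically valid if

$$\lim_\alpha\ \sup_c\ \sup_x\big|P(W_\alpha(c)\le x)-\Phi(x)\big|=0.\tag{5}$$

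For $k=2$, (5) concerns only the two sample pivot.

Majumdar and Majumdar (2017a, Theorem 1) treat the case where $k=2$ and the vectors $X_j$ are independent. They show that (3) and (5) are each equivalent to

$$\lim_n\frac1n\sum_{j\le n}\operatorname{Corr}(X_{1,j},X_{2,j})=0.\tag{6}$$

(Their fourth condition is a two-index restatement of (6).) In their Remarks 5 and 6 they ask what happens under $m$-dependence and for martingale differences, and they conjecture a pairwise criterion for $k$ samples. Without independence of the $X_j$, Majumdar and Majumdar (2017b, Proposition 4) deduce (3) from (5) for $k=2$ under two further assumptions: that $Y_\alpha$ has a limit law, and that the pivot for $\mu_1+\mu_2$ is also valid.

We settle these questions under one hypothesis. Let $\{X_j\}$ be adapted to a filtration $\{\mathcal F_j:j\ge0\}$, and suppose that, for each $i$,

$$\lim_n n^{-1/2}\max_{0\le j\le n}E\big|E(S_{i,n}-S_{i,j}\mid\mathcal F_j)\big|=0.\tag{7}$$

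This is a nonstationary form of a condition familiar from the conditional central limit theorem (CLT) of Dedecker and Merlevède (2002). It holds trivially for martingale differences, that is, when

$$E(\xi_{i,j}\mid\mathcal F_{j-1})=0\quad\text{for all }i,j.\tag{8}$$

Next, let $a(n,\epsilon)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(X_j:j\le n)$ and $A'\in\sigma(X_j:j>(1+\epsilon)n)$. We shall see that (7) also holds, for the natural filtration, when

$$\lim_na(n,\epsilon)=0\quad\text{for every }\epsilon>0.\tag{9}$$

Condition (9) covers independence, $m$-dependence, and strong mixing at any rate.

We now define the substitute for the mean in (6). Let $C_b$ be the space of bounded continuous complex functions on $\Re^k$, with supremum norm $\|\cdot\|$, and let $e_u(y)=\exp(\imath\langle u,y\rangle)$. Write $\alpha\wedge j=(n_1\wedge j,\dots,n_k\wedge j)$. For $f\in C_b$ and $\delta\in[0,1]$, set $h_j=1+\lfloor\delta j\rfloor$ and

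$$\bar\rho^{\,il}_\alpha(f,\delta)=\frac1{\max(n_1,\dots,n_k)}\sum_{j=1}^{n_i\wedge n_l}E\Big[f(Y_{\alpha\wedge j})\,\frac{(S_{i,j+h_j}-S_{i,j})(S_{l,j+h_j}-S_{l,j})}{h_j}\Big].\tag{10}$$

Thus the cross product of the next $h_j$ observations is weighted by a function of the current standardized means. Consider the conditions

$$\lim_{\delta\downarrow0}\limsup_\alpha\Big|\sum_{i<l}u_iu_l\,\bar\rho^{\,il}_\alpha(e_u,\delta)\Big|=0\quad\text{for every }u\in\Re^k,\tag{11}$$

$$\lim_{\delta\downarrow0}\limsup_n\big|\bar\rho^{\,12}_{(n,n)}(f,\delta)\big|=0\quad\text{for every }f\in C_b\qquad(k=2),\tag{12}$$

$$\lim_n\frac1n\sum_{j,j'\le n}\operatorname{Corr}(X_{i,j},X_{l,j'})=0\quad\text{for all }i<l.\tag{13}$$

**Theorem 1** Assume (1).

(a) Under (7), conditions (3), (5) and (11) are equivalent.

(b) Under (7) with $k=2$, they are also equivalent to (12), and to $Y_n\rightsquigarrow\Phi^2$.

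(c) Under (8), parts (a) and (b) remain true if, in (11) and (12), the limit in $\delta$ is deleted and $\delta$ is set equal to 0.

(d) Under (9), condition (7) holds for the natural filtration, and (3), (5), (11) and (13) are equivalent.

**Remark 1** For independent $X_j$, (13) is (6) imposed on each pair of samples. So (d) contains the theorem of Majumdar and Majumdar (2017a), proves their conjecture together with its converse, and answers their question on $m$-dependence. This is the easiest part of Theorem 1. The principle that uniform integrability makes a mixing rate unnecessary is due to Denker (1986) and Mori and Yoshihara (1986); see Volný (1989) for nonstationary sequences. //

The martingale case is of a different nature. Call the samples *co-adapted* if

$$X_{i,j}\text{ is independent of }\mathcal F_{j-1}\text{ for all }i,j,\tag{14}$$

which implies (8). Let $r_j=E(\xi_{1,j}\xi_{2,j}\mid\mathcal F_{j-1})$. For $k=2$ and under (8), Theorem 1 says that (3) is equivalent to

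$$\lim_n\frac1n\sum_{j\le n}E\big[f(Y_j)\,r_{j+1}\big]=0\quad\text{for every }f\in C_b.\tag{15}$$

The choice $f=1$ shows that (6) is necessary. Under (14), the martingale CLT [Brown (1971)] and (b) show that $n^{-1}\sum_{j\le n}r_j\to0$ in probability is sufficient. The next theorem places (15) strictly between these two conditions. It also determines how seldom a conditional correlation of constant size can change sign when (3) holds. Let $K_n=\#\{j<n:r_{j+1}\ne r_j\}$.

**Theorem 2** In (a) and (b), let $k=2$ and prescribe any two marginal laws allowed by (1).

(a) Given real $f_1,\dots,f_p\in C_b$, there are co-adapted samples for which $E[f_q(Y_j)r_{j+1}]=0$ for all $q$ and $j$, but (3) fails.

(b) There are co-adapted samples such that, for all $n_1$ and $n_2$, the order statistics of $X_{1,1},\dots,X_{1,n_1}$ are exactly independent of those of $X_{2,1},\dots,X_{2,n_2}$, but $n^{-1}\sum_{j\le n}r_j$ does not tend to 0 in probability. In particular, (3) holds for these samples.

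(c) If two co-adapted samples satisfy (1) and (3), and $|r_j|=r\in(0,1]$ for all $j$, then

$$\liminf_n\frac{EK_n}{\log n}\ge\frac r\pi.$$

For every $r\in(0,1]$ there are such samples, consisting of fair signs, with $EK_n\sim(r/\pi)\log n$.

(d) There are three co-adapted standard Normal samples such that any two of the sample means are independent at all sample sizes, but (3) fails.

Taking $r=1$ in (c) gives two sequences of fair signs that agree up to a factor $\pm1$. That factor changes only about $\pi^{-1}\log n$ times in $n$ steps, on average. The proof shows that the two sample means are nevertheless exactly independent.

**Remark 2** Several ideas below come from elsewhere. Gyöngy (1986) showed how the fixed-time laws of an Itô process are governed by the conditional means of its coefficients given its position, and this suggests (11). The proof that (5) implies (3) uses analyticity as in sharp forms of the Cramér–Wold theorem [Cuesta-Albertos, Fraiman and Ransford (2007)]. The example in Theorem 2(b) is a relative of the fake Brownian motions of Jourdain and Zhou (2016) and Pammer, Robinson and Schachermayer (2022), with the added constraint that each coordinate be a true random walk. Its switching rule resembles that of the Zig-Zag process [Bierkens, Fearnhead and Roberts (2019)]. For a simple random walk and a second one adapted to it, Collevecchio, Hamza, Shi and Williams (2020) characterize convergence of the whole path to planar Brownian motion, whereas (3) involves only one time for each sample. //

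Section 2 contains the proofs, together with a version of Theorem 1(d) that assumes no moments [Proposition 1]. Supporting facts are collected in Appendices A.1 and A.2.

**2. Proofs.** Part (a) of Theorem 1 is obtained from

$$(3)\Rightarrow(5)\Rightarrow(3)\Rightarrow(11)\Rightarrow(3).$$

Consider a sequence $\alpha_m=(n_1,\dots,n_k)$ with $\min_in_i\to\infty$, and let $N=\max_in_i$. The dependence of $n_i$ and $N$ on $m$ is suppressed. Call the sequence *regular* if $n_i/N\to t_i\in[0,1]$ for each $i$ and if, with $I=\{i:t_i>0\}$,

$$V_m=\big(S_{i,n_i}/\sqrt{n_i}\big)_{i\notin I},\qquad B_m(s)=\big(S_{i,\lfloor Ns\rfloor}/\sqrt N\big)_{i\le k},\quad s\ge0,\tag{16}$$

converge jointly in distribution to some $(V,B)$. The processes are viewed in Skorokhod space. By Lemma A.1, regular subsequences always exist, and each coordinate $B_i$ of the limit is a standard Brownian motion. For $0<s\le1$, define $Z(s)$ by

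$$Z_i(s)=B_i(s\wedge t_i)/\sqrt{s\wedge t_i}\quad(i\in I),\qquad Z_i(s)=V_i\quad(i\notin I).\tag{17}$$

Since $B$ is continuous, jointly with $(V_m,B_m)$ we have

$$Y_{\alpha_m\wedge j_m}\rightsquigarrow Z(s)\quad\text{whenever }j_m/N\to s\in(0,1].\tag{18}$$

In particular $Y_{\alpha_m}\rightsquigarrow Z(1)$. Let $\{\mathcal G_s\}$ be the usual augmentation of $\sigma(V,B(v):v\le s)$.

**Lemma 1** Under (7), each $B_i$ is a $\{\mathcal G_s\}$-Brownian motion. Moreover $d\langle B_i,B_l\rangle_s=\gamma_{il}(s)\,ds$ for progressively measurable $\gamma_{il}$ with $|\gamma_{il}|\le1$.

Lemmas 1–4 are proved after Proposition 1.

<u>Proof of (3) ⇒ (5)</u>: As $c$ ranges over the contrasts, $W_\alpha(c)$ ranges over the variables $\langle w,Y_\alpha\rangle$ with

$$|w|=1,\qquad w\perp(\sqrt{n_i}/\sigma_i)_{i\le k}.\tag{19}$$

Given a sequence $\alpha_m$ and unit vectors $w_m$, pass to a subsequence along which $w_m$ converges. Along it, (3) gives $\langle w_m,Y_{\alpha_m}\rangle\rightsquigarrow\Phi$. The distribution functions converge uniformly because $\Phi$ is continuous, and (5) follows. □

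<u>Proof of (5) ⇒ (3)</u>: Take a regular sequence, labelled so that $t_k=1$, and let $\psi$ be the characteristic function of $Z(1)$. It suffices to show that $\psi(u)=e^{-|u|^2/2}$ for all $u$.

Fix $\lambda\ge1$, and let $\beta_m$ be $\alpha_m$ with $n_k$ replaced by $\lfloor\lambda N\rfloor$. Then

$$Y_{\beta_m}\rightsquigarrow Z^\lambda=\big(Z_1(1),\dots,Z_{k-1}(1),B_k(\lambda)/\sqrt\lambda\big).$$

The vector on the right of (19), formed for $\beta_m$ and divided by $\sqrt N$, tends to

$$\nu=\big(\sqrt{t_1}/\sigma_1,\dots,\sqrt{t_{k-1}}/\sigma_{k-1},\sqrt\lambda/\sigma_k\big)\neq0.$$

Any $w\perp\nu$ is therefore the limit of its projections on the corresponding hyperplanes, and (5) yields $Ee_w(Z^\lambda)=e^{-|w|^2/2}$. Write $w=(u_1,\dots,u_{k-1},\sqrt\lambda\,u_k)$. Then

$$\langle w,Z^\lambda\rangle=\langle u,Z(1)\rangle+u_k\big(B_k(\lambda)-B_k(1)\big),$$

and the two terms are independent by Lemma 1. Cancel the factor $e^{-(\lambda-1)u_k^2/2}$, and put $\ell(u)=\sum_{i<k}u_i\sqrt{t_i}/\sigma_i$. We obtain

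$$\psi(u)=e^{-|u|^2/2}\quad\text{whenever }\ell(u)+\lambda u_k/\sigma_k=0\text{ for some }\lambda\ge1.\tag{20}$$

If $\ell$ is not identically 0, then (20) covers the nonempty open set $\{u:u_k>0,\ \ell(u)<-u_k/\sigma_k\}$. The coordinates of $Z(1)$ are Normal, so $|Z(1)|$ has all exponential moments and $\psi$ is real analytic. The identity therefore extends to $\Re^k$.

If $\ell$ is identically 0, then $I=\{k\}$, and (20) with $u_k=0$ gives $V\sim\Phi^{k-1}$. By Lemma 1, $B_k(1)$ is independent of the $\mathcal G_0$-measurable vector $V$. Hence $Z(1)\sim\Phi^k$. □

The other two implications rest on Lemmas 2 and 3. For $f\in C_b$, let $\omega_f(\delta)$ be the supremum of $E|f(U)-f(U')|$ over random vectors with $E|U|^2\le k$, $E|U'|^2\le k$ and $E|U-U'|^2\le k\delta$. Put $\varepsilon_f(\delta)=2\delta\|f\|+\omega_f(\delta)$. Since $f$ is bounded and uniformly continuous on compact sets, $\varepsilon_f(\delta)\to0=\varepsilon_f(0)$ as $\delta\downarrow0$.

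**Lemma 2** Assume (7). For a regular sequence, $f\in C_b$ and $t,\delta\in(0,1]$, the following limit exists and satisfies

$$\Big|\lim_m\bar\rho^{\,il}_{\alpha_m\wedge\lfloor Nt\rfloor}(f,\delta)-\frac1t\int_0^{t\wedge t_i\wedge t_l}E\big[f(Z(s))\gamma_{il}(s)\big]ds\Big|\le\varepsilon_f(\delta).\tag{21}$$

Under (8), this also holds for $\delta=0$.

**Lemma 3** Assume (7). For a regular sequence, let

$$D(s,u)=\sum_{i<l}u_iu_l\,1\{s<t_i\wedge t_l\}\,E\big[e_u(Z(s))\gamma_{il}(s)\big].$$

If $Z(s)\sim\Phi^k$ for all $s\in(0,1]$, then

$$D(s,\cdot)\equiv0\quad\text{for almost every }s\in(0,1].\tag{22}$$

If (22) holds and $V$ is standard Normal or empty, then $Z(1)\sim\Phi^k$.

<u>Proof of (3) ⇒ (11)</u>: Fix $u$ and $\delta$, and choose a regular sequence attaining the upper limit in (11). By (3) and (18), every $Z(s)$ has law $\Phi^k$, so (22) holds. By (21) with $t=1$, the upper limit is at most $\varepsilon_{e_u}(\delta)\sum_{i<l}|u_iu_l|$. Let $\delta\downarrow0$. □

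<u>Proof of (11) ⇒ (3)</u>: For any regular sequence, (11) and (21) give $\int_0^tD(s,u)\,ds=0$ for all $t\in(0,1]$ and all $u$. Hence, off one null set of $s$, $D(s,u)=0$ for all rational $u$. Continuity in $u$ gives (22). Lemmas 3 and A.2 now give (3). □

<u>Proof of Theorem 1(b) and (c)</u>: Let $k=2$. Plainly (3) implies $Y_n\rightsquigarrow\Phi^2$. Assume the latter, and choose a regular sequence with $n_1=n_2$ attaining the upper limit in (12). Then $t_1=t_2=1$ and $Z(s)\sim\Phi^2$ for all $s$. By (22), for almost every $s$,

$$E[e_u(Z(s))\gamma_{12}(s)]=0$$

whenever $u_1u_2\ne0$, and so for all $u$ by continuity. Uniqueness of Fourier transforms gives $E(\gamma_{12}(s)\mid Z(s))=0$. By (21), the upper limit is at most $\varepsilon_f(\delta)$, which proves (12). In turn (12) implies (11), because $|\bar\rho^{\,12}_\alpha(f,\delta)|\le|\bar\rho^{\,12}_{(n,n)}(f,\delta)|$ for $n=n_1\wedge n_2$. This proves (b).

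Under (8), inequality (21) is available at $\delta=0$, where its right side is 0. The same arguments then prove (c). □

**Lemma 4** Under (9), for every regular sequence, $B$ is a centered Gaussian process with independent increments, and it is independent of $V$.

<u>Proof of Theorem 1(d)</u>: We first verify (7). Fix $\epsilon\in(0,1)$ and $M>0$. For $j\le n$, let $j'=\max(j,\lfloor\epsilon n\rfloor)$ and $j''=\min(n,\lfloor(1+\epsilon)j'\rfloor)$. Then $E|S_{i,j''}-S_{i,j}|\le\sqrt{2\epsilon n}$.

The variable $U=(S_{i,n}-S_{i,j''})/\sqrt n$ is centered, has $EU^2\le1$, and depends only on observations with index exceeding $(1+\epsilon)j'$. Truncating $U$ at $M$ and using Lemma A.4,

$$E|E(U\mid\mathcal F_j)|=\operatorname{Cov}\big(U,\operatorname{sgn}E(U\mid\mathcal F_j)\big)\le4M\,a(j',\epsilon)+2/M.$$

Since $j'\ge\lfloor\epsilon n\rfloor$, the upper limit of the expression in (7) is at most $\sqrt{2\epsilon}+2/M$. Thus (7) holds and (a) applies.

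The mean in (13) equals $E(S_{i,n}S_{i',n})/n$ with $i'=l$, so (3) implies (13) by Lemma A.3. Conversely, (13) and Lemma A.3 give $EB_i(s)B_l(s)=0$ for $i\neq l$, for all $s$ and every regular sequence. By Lemma 4, $B$ is then a standard Brownian motion in $\Re^k$ independent of $V$. Now (17) and Lemma A.2 give (3). □

The examples in Theorem 2 share one construction. Let $P_i$ be the prescribed law of $\xi_{i,j}$, for $i=1,2$. Choose functions $g_i$ with

$$|g_i|\le1,\qquad\int g_i\,dP_i=0,\qquad\kappa_i=\int xg_i(x)\,P_i(dx)>0.$$

One choice is $g_i(x)=1\{x>0\}-P_i((0,\infty))$. Put $\kappa=\kappa_1\kappa_2$. For $|\theta|\le1$, the probability measure

$$Q_\theta(dx,dy)=\big(1+\theta g_1(x)g_2(y)\big)P_1(dx)P_2(dy)\tag{23}$$

has marginals $P_1,P_2$ and correlation $\kappa\theta$. Given $\mathcal F_{j-1}$, draw $(\xi_{1,j},\xi_{2,j})$ from $Q_{\theta_j}$, where $\theta_j\in[-1,1]$ is $\mathcal F_{j-1}$-measurable. Then (1) and (14) hold, and $r_j=\kappa\theta_j$. It remains to choose the $\theta_j$.

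<u>Proof of Theorem 2(a)</u>: Passing to a basis of their span, we may assume that $f_1,\dots,f_p$ are orthonormal in $L^2(\Phi^2)$. Choose a real, nonzero $f_0\in C_b$ orthogonal to them, and let $C=\sum_{q=0}^p\|f_q\|$.

Set $\theta_1=0$ and proceed recursively. Once the law of $Y_j$ is determined, look for $b\in[-1,1]^p$ such that $F_j=f_0-\sum_{q=1}^pb_qf_q$ satisfies

$$E[F_j(Y_j)f_q(Y_j)]=0\quad\text{for }1\le q\le p.$$

If such a $b$ exists, pick one and set $\theta_{j+1}=F_j(Y_j)/C$. Otherwise set $\theta_{j+1}=0$. In both cases $E[f_q(Y_j)r_{j+1}]=0$ for $1\le q\le p$.

Suppose that (3) holds. Then the matrix of the linear system for $b$ tends to the identity, and its right side tends to 0. So for large $j$ the system has a unique solution, which tends to 0. Consequently

$$E[f_0(Y_j)r_{j+1}]\to\kappa C^{-1}\int f_0^2\,d\Phi^2>0,$$

contradicting (15). □

<u>Proof of Theorem 2(b)</u>: Let $G_{i,j}=j^{-1}\sum_{q\le j}g_i(\xi_{i,q})$ and $w_j=G_{1,j}G_{2,j}$. Let $\theta_1$ be a fair sign. After the $j$th pair is drawn, use fresh randomization to set

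$$\theta_{j+1}=-\theta_j\ \text{ with probability }\frac{(\theta_jw_j)^+}{1+|w_j|},\qquad\theta_{j+1}=\theta_j\ \text{ otherwise}.\tag{24}$$

Let $\mathcal F_j$ be generated by the first $j$ pairs and $\theta_1,\dots,\theta_{j+1}$. Write $O_{i,j}$ for the vector of order statistics of $\xi_{i,1},\dots,\xi_{i,j}$. We claim that

$$O_{1,j},\ O_{2,j},\ \theta_{j+1}\text{ are independent, and }\theta_{j+1}\text{ is a fair sign}.\tag{25}$$

This is trivial for $j=0$. Assume it for $j-1$. Then $(O_{1,j-1},O_{2,j-1},\theta_j,\xi_{1,j},\xi_{2,j})$ has density $1+\theta_jg_1(\xi_{1,j})g_2(\xi_{2,j})$ with respect to the product $P^*$ of its five marginals. Under $P^*$, independence and exchangeability give

$$E^*\big[g_1(\xi_{1,j})g_2(\xi_{2,j})\mid O_{1,j},O_{2,j},\theta_j\big]=w_j.$$

So $(O_{1,j},O_{2,j},\theta_j)$ has density $1+\theta_jw_j$ with respect to its law under $P^*$, which is a product law. Rule (24) transfers density $|w_j|$ from the sign carrying $1+|w_j|$ to the sign carrying $1-|w_j|$. The resulting density is 1, which proves (25). The same calculation shows that

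$$P(\theta_{j+1}\ne\theta_j)=\tfrac12E|G_{1,j}|\,E|G_{2,j}|\le\frac1{2j}.\tag{26}$$

If $n_1\le n_2$, then (14) makes $(\xi_{2,j})_{j>n_1}$ independent of $\mathcal F_{n_1}$. Together with (25), this shows that $O_{1,n_1}$ and $O_{2,n_2}$ are independent. The case $n_1\ge n_2$ is symmetric, and (3) follows from the univariate CLT.

Finally, (26) gives

$$P(\theta_{n+1}=\dots=\theta_{2n})\ge1-\tfrac12\log2.\tag{27}$$

On this event $|\sum_{n<j\le2n}r_j|=\kappa n$. So $n^{-1}\sum_{j\le n}r_j$ cannot tend to 0 in probability. □

<u>Proof of Theorem 2(c)</u>: For fair signs, use the preceding construction with $g_i(x)=\sqrt r\,x$. Then $\kappa=r$ and $E|G_{i,j}|\sim\sqrt{2r/(\pi j)}$. Summing (26) gives $EK_n\sim(r/\pi)\log n$.

For the lower bound, take a real $\phi\in C_c^\infty(\Re^2)$ with $\|\phi\|\le1$, and put

$$L\phi(y)=\tfrac12\big(\partial_{11}\phi(y)+\partial_{22}\phi(y)-\langle y,\nabla\phi(y)\rangle\big).$$

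With $b_j=1-\sqrt{j/(j+1)}=1/(2j)+O(j^{-2})$, we have

$$\Delta_j:=Y_{j+1}-Y_j=(\xi_{1,j+1},\xi_{2,j+1})/\sqrt{j+1}-b_jY_j.$$

The remainder in the second order expansion of $\phi(Y_{j+1})$ about $Y_j$ is at most a constant times $\min(|\Delta_j|^2,|\Delta_j|^3)$. Its mean is $o(1/j)$, because $\{j|\Delta_j|^2\}$ is uniformly integrable and $\Delta_j\to0$ in probability. Computing the first two conditional moments of $\Delta_j$ from (14), we get

$$E\big(\phi(Y_{j+1})-\phi(Y_j)\mid\mathcal F_j\big)=\frac{L\phi(Y_j)+r_{j+1}\partial_{12}\phi(Y_j)}j+R_j,\qquad E|R_j|=o(1/j).$$

Let $A_j=E[r_{j+1}\phi(Y_j)]$, so that $|A_j|\le1$. Then

$$\begin{aligned}A_{j+1}-A_j&=E\big[(r_{j+2}-r_{j+1})\phi(Y_{j+1})\big]+E\big[r_{j+1}(\phi(Y_{j+1})-\phi(Y_j))\big]\\&\ge-2rP(r_{j+2}\ne r_{j+1})+\frac{E[r_{j+1}L\phi(Y_j)]+r^2E\partial_{12}\phi(Y_j)+o(1)}j.\end{aligned}$$

Sum over $j\le n-2$ and divide by $\log n$. By (15) and summation by parts, the terms containing $L\phi$ contribute $o(1)$. By (3) and Gaussian integration by parts, $E\partial_{12}\phi(Y_j)\to\int y_1y_2\phi\,d\Phi^2$. Therefore

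$$2r\liminf_n\frac{EK_n}{\log n}\ge r^2\int y_1y_2\,\phi(y)\,\Phi^2(dy).$$

The supremum of the integral over $\phi$ is $\int|y_1y_2|\,d\Phi^2=2/\pi$. □

<u>Proof of Theorem 2(d)</u>: Draw an iid standard Normal third sample. For $m\ge2$ let $\eta_m=\operatorname{sgn}(S_{3,m!}-S_{3,(m-1)!})$. Generate the first two samples as in (b), with independent randomization, except that at $j=m!$ rule (24) is replaced by $\theta_{j+1}=\eta_m$. Enlarge $\mathcal F_j$ by $\xi_{3,1},\dots,\xi_{3,j}$. Then (14) holds for all three samples.

Given the entire third sample, each of the other two is iid standard Normal, so each is independent of the third. Also, $\eta_m$ is a fair sign independent of the first $m!$ pairs. The induction for (25) therefore still works, and (26) holds at every step where (24) is used. This gives the pairwise independence.

Let $n=m!$. Then (27) applies, and $E(\eta_m\theta_j)\ge1-\log2$ for $n<j\le2n$. By (8),

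$$E(\eta_mS_{1,2n}S_{2,2n})=E(\eta_mS_{1,n}S_{2,n})+\sum_{n<j\le2n}E(\eta_mr_j)\ge\kappa n(1-\log2).$$

Since $(m-1)!/m!\to0$, we have $P(\eta_m\ne\operatorname{sgn}S_{3,n})\to0$. If (3) held along $\alpha=(2n,2n,n)$, Lemma A.3 would force the left side to be $o(n)$. So (3) fails. □

**Remark 3** In Theorem 1(d), it is not enough to have (9) for one $\epsilon$, however small. Let the $X_{1,j}$ be iid standard Normal. Set $X_{2,j}=\eta_bX_{1,j}$ for $(1+\epsilon)^b\le j<(1+\epsilon)^{b+1}$, where the $\eta_b$ are fresh independent fair signs. Then $a(n,\epsilon)=0$, and all cross sample correlations vanish. If $L_b$ is the number of $j\le n$ in block $b$, then

$$E(S_{1,n}^2S_{2,n}^2)/n^2=1+2\sum_b(L_b/n)^2.$$

This stays away from 1. The marginals being Normal, (3) would imply convergence of this moment to 1, so (3) fails. //

Under (9), the moment assumption can also be removed. Given real numbers $\mu_i$, let $\widehat Y_\alpha$ have coordinates $\sqrt{n_i}(\bar X_{i,n_i}-\mu_i)/\hat\sigma_{i,n_i}$. Here $\hat\sigma_{i,n}$ is the sample standard deviation, and a coordinate is set to 0 if its denominator vanishes.

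**Proposition 1** Let each sample be iid and nondegenerate, and assume (9). Then $\widehat Y_\alpha\rightsquigarrow\Phi^k$ if and only if each $X_{i,1}$ lies in the domain of attraction of the Normal law, has mean $\mu_i$, and

$$\lim_nP(\bar X_{i,n}>\mu_i,\ \bar X_{l,n}>\mu_l)=\tfrac14\quad\text{for all }i<l.\tag{28}$$

<u>Proof of Proposition 1</u> Necessity of (28) is immediate, and necessity of the marginal conditions is part of Lemma A.5.

For sufficiency, let $S_{i,n}=\sum_{j\le n}(X_{i,j}-\mu_i)$. In (2) and (16), replace $\sqrt{n_i}$ and $\sqrt N$ by the norming constants $d_i(n_i)$ and $d_i(N)$ of Lemma A.5. Then $\widehat Y_\alpha-Y_\alpha\to0$ in probability. Regular variation preserves (18). Lemmas 4, A.1 and A.2 persist, since their proofs use (1) only through (18) and the invariance principle for each sample.

A centered Normal pair with positive variances and correlation $\rho$ gives the positive quadrant probability $\frac14+\frac1{2\pi}\arcsin\rho$. So (28) and Lemma 4 yield $EB_i(s)B_l(s)=0$ for $i\ne l$. Thus $B$ is a standard Brownian motion in $\Re^k$ independent of $V$, and Lemma A.2 applies. □

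<u>Proof of Lemma 1</u> Let $0<s<t$, and let $H_m$ be a fixed bounded continuous function of $V_m$ and finitely many $B_m(v)$ with $v\le s$. For large $m$, $H_m$ is $\mathcal F_{\lfloor Ns\rfloor}$-measurable. By (7),

$$N^{-1/2}E\big[H_m(S_{i,\lfloor Nt\rfloor}-S_{i,\lfloor Ns\rfloor})\big]\to0.$$

The normalized increments are bounded in $L^2$, so we may pass to the limit. This gives the martingale property of $B$ at positive times. Continuity in $L^2$ extends it to time 0 and to the augmented filtration.

Since $\langle B_i\rangle_s=s$, Lévy's characterization gives the first assertion. The Kunita–Watanabe inequality gives $|\langle B_i,B_l\rangle_t-\langle B_i,B_l\rangle_s|\le t-s$, and hence the second. □

<u>Proof of Lemma 2</u> Write $\tau=t\wedge t_i\wedge t_l$ and $\gamma=\gamma_{il}$. Let $x_{m,j}$ be the $j$th expectation in (10), formed for $\alpha_m$. By the Cauchy–Schwarz inequality, $|x_{m,j}|\le\|f\|$. Hence

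$$\bar\rho^{\,il}_{\alpha_m\wedge\lfloor Nt\rfloor}(f,\delta)=\frac1{Nt}\sum_{j\le N\tau}x_{m,j}+o(1).\tag{29}$$

We may assume $\tau>0$. Computing coordinatewise and using $2(1-\lambda^{-1/2})\le\lambda-1$, we have, for $j\le j'$ and $s\le s'$,

$$E|Y_{\alpha\wedge j}-Y_{\alpha\wedge j'}|^2\le k(j'/j-1),\qquad E|Z(s)-Z(s')|^2\le k(s'/s-1).\tag{30}$$

Let $\delta>0$ and $0<s<\tau$, and put $s'=(1+\delta)s$. By (18) and Lemmas A.3 and 1,

$$x_{m,\lceil Ns\rceil}\to\frac{E\big[f(Z(s))(B_i(s')-B_i(s))(B_l(s')-B_l(s))\big]}{\delta s}=\frac1\delta\int_1^{1+\delta}E[f(Z(s))\gamma(\lambda s)]\,d\lambda.$$

By bounded convergence, (29) tends to the average over $\lambda\in[1,1+\delta]$ of

$$\frac1t\int_0^\tau E[f(Z(s))\gamma(\lambda s)]\,ds=\frac1{t\lambda}\int_0^{\lambda\tau}E[f(Z(v/\lambda))\gamma(v)]\,dv.$$

Replacing the upper endpoint by $\tau$ changes this by at most $\delta\|f\|$, and so does then deleting the factor $1/\lambda$. By (30), replacing $Z(v/\lambda)$ by $Z(v)$ costs at most $\omega_f(\delta)$. This proves (21) for $\delta>0$.

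Now assume (8) and let $\delta=0$. Given $\eta>0$, choose $0<s_0<\dots<s_p=\tau$ with $s_0<\eta$ and $s_{q+1}/s_q<1+\eta$. Put $j_q=\lfloor Ns_q\rfloor$. In (29), discard the terms with $j<j_0$, at a cost of at most $\eta\|f\|/t$. For $j_q\le j<j_{q+1}$, replace $f(Y_{\alpha_m\wedge j})$ by $f(Y_{\alpha_m\wedge j_q})$. By (30), for large $m$ and any $M>0$, each $x_{m,j}$ changes by at most

$$M\omega_f(\eta)+2\|f\|\sup_jE\big[|\xi_{i,j}\xi_{l,j}|\,1\{|\xi_{i,j}\xi_{l,j}|>M\}\big].$$

By Lemma A.3, the infimum of this bound over $M$ tends to 0 with $\eta$. By (8), the modified terms in the $q$th block add up to

$$E\big[f(Y_{\alpha_m\wedge j_q})(S_{i,j_{q+1}}-S_{i,j_q})(S_{l,j_{q+1}}-S_{l,j_q})\big].$$

After division by $N$, this tends to $\int_{s_q}^{s_{q+1}}E[f(Z(s_q))\gamma(s)]\,ds$, as before. Replacing $Z(s_q)$ by $Z(s)$ changes the integrand by at most $\omega_f(\eta)$. Sum over $q$ and let $\eta\downarrow0$. □

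<u>Proof of Lemma 3</u> For $v\in\Re^k$, let $v(s)$ have coordinates $v_i\sqrt{s\wedge t_i}$ for $i\in I$ and $v_i$ for $i\notin I$. For $s>0$, the map $v\mapsto v(s)$ is a linear bijection. The bounded process

$$\mathcal E(s)=\exp\Big(\imath\sum_{i\in I}v_iB_i(s\wedge t_i)+\imath\sum_{i\notin I}v_iV_i+\tfrac12|v(s)|^2\Big)$$

equals $e^{|v(s)|^2/2}e_{v(s)}(Z(s))$ for $s>0$. In Itô's formula, the diagonal second order terms cancel the time derivative. The remaining drift is $-\mathcal E(s)\sum_{i<l}v_iv_l1\{s<t_i\wedge t_l\}\gamma_{il}(s)$, which is bounded. Hence

$$E\mathcal E(t)=E\mathcal E(0)-\int_0^ts^{-1}e^{|v(s)|^2/2}D(s,v(s))\,ds.\tag{31}$$

If every $Z(t)$ has law $\Phi^k$, the left side is constantly 1, so $D(s,v(s))=0$ for almost every $s$. Taking all rational $v$ and using continuity gives (22).

Conversely, suppose that (22) holds and $V$ is standard Normal or empty. Then $E\mathcal E(1)=E\mathcal E(0)=1$ for every $v$, which means that $Z(1)\sim\Phi^k$. □

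<u>Proof of Lemma 4</u> Let $0<s<s'$ and choose $\epsilon>0$ with $(1+\epsilon)s<s'$. For large $m$, the pair $(V_m,B_m|_{[0,s]})$ depends only on observations with index at most $\lfloor Ns\rfloor$. The process $B_m(s'+\cdot)-B_m(s')$ depends only on those with index exceeding $(1+\epsilon)\lfloor Ns\rfloor$. By (9) and Lemma A.4, their limits are independent.

Letting $s'\downarrow s$, and then $s\downarrow0$, shows that $B$ has independent increments and is independent of $V$. A continuous process in $\Re^k$ that starts at 0 and has independent increments is Gaussian [Kallenberg (2002, Theorem 13.4)]. □

**Remark 4** The lower bound in Theorem 2(c) holds for all marginal laws, but we have shown it to be attained only for fair signs. Determining the best constant for other prescribed marginals remains open here. //

**A.1. Regular sequences.** A limit in $\alpha$ holds exactly when it holds along every sequence with $\min_in_i\to\infty$, and an upper limit in $\alpha$ is attained along some such sequence. The next two lemmas make no assumption on the dependence between the samples.

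**Lemma A.1** Every such sequence has a regular subsequence. For any regular sequence, each $B_i$ is a standard Brownian motion and each $V_i$ is standard Normal.

<u>Proof of Lemma A.1</u> First extract a subsequence along which the ratios $n_i/N$ converge. The CLT and Donsker's theorem identify the limit of each coordinate in (16). Tightness of the coordinates gives joint tightness, and Prohorov's theorem applies. □

**Lemma A.2** Suppose that $Z(1)\sim\Phi^k$ for every regular sequence whose $V$ is a standard Normal vector or is empty. Then (3) holds.

<u>Proof of Lemma A.2</u> By Lemma A.1 and (18), it suffices to prove that $Z(1)\sim\Phi^k$ for every regular sequence. Use induction on $k-|I|$. When this number is 0, $V$ is empty.

Otherwise, let $\beta_m=\alpha_m\wedge\max_{i\notin I}n_i$ and take a regular subsequence of $\beta_m$. Its set of indices with positive limiting ratio contains $I$ and at least one more index. By the induction hypothesis, $Y_{\beta_m}\rightsquigarrow\Phi^k$ along this subsequence. The coordinates of $Y_{\beta_m}$ outside $I$ form $V_m$. So $V$ is standard Normal, and the assumption gives $Z(1)\sim\Phi^k$. □

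**A.2. Auxiliary results from probability.** Lemmas A.3 and A.4 are standard. Lemma A.5 is needed only for Proposition 1.

**Lemma A.3** Under (1), the variables $h^{-1}(S_{i,j+h}-S_{i,j})(S_{l,j+h}-S_{l,j})$, for $j\ge0$ and $h\ge1$, are uniformly integrable.

<u>Proof of Lemma A.3</u> The variables $S_{i,h}^2/h$ are nonnegative, have mean 1, and converge in distribution to a law with mean 1. They are therefore uniformly integrable. Now use $2|xy|\le x^2+y^2$ and the fact that $S_{i,j+h}-S_{i,j}$ is distributed as $S_{i,h}$. □

**Lemma A.4** Let $U,U'$ be real random variables with $|U|\le M$ and $|U'|\le M'$. If $|P(A\cap A')-P(A)P(A')|\le a$ for all $A\in\sigma(U)$ and $A'\in\sigma(U')$, then $|\operatorname{Cov}(U,U')|\le4MM'a$.

<u>Proof of Lemma A.4</u> The covariance is the integral of $P(U>x,U'>y)-P(U>x)P(U'>y)$ over $[-M,M]\times[-M',M']$. □

**Lemma A.5** For a nondegenerate iid real sequence $\{U_j\}$, Student's statistic centered at $\mu$ converges in distribution to $\Phi$ if and only if $U_1$ is in the domain of attraction of the Normal law and has mean $\mu$. In that case there are constants $d(n)$, regularly varying with index $1/2$, such that $\sqrt n\,\hat\sigma_n/d(n)\to1$ in probability and the process $d(n)^{-1}\sum_{j\le ns}(U_j-\mu)$ converges in distribution to standard Brownian motion.

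<u>Proof of Lemma A.5</u> The equivalence is the theorem of Giné, Götze and Mason (1997). For the norming and the invariance principle, see that paper and Csörgő, Szyszkowicz and Wang (2003). □
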